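# When Does the Conditional Independence Graph Determine the Network of a Network Time Series?

Claude

*Autonomous unpublished manuscript*

## Abstract

Network autoregressive models require a network, whereas graphical methods for time series return a conditional independence graph. For a first-order model with nearest-neighbour interactions, the second graph is the square of the first. In this article we ask whether the square alone determines the network, and answer this question for Erdős–Rényi networks with $P$ nodes and edge probability $\rho\ge 1/P$. To first order, the network is with high probability the only graph with its square precisely when
$$\rho^2<\frac{\log P}{2P}<\rho .$$
No restriction is placed on the competing graphs. We find the limiting probability of uniqueness at the lower transition, and locate the upper transition at $P\rho^2=\frac12\log\{P/(2\log P)\}+o(1)$. Slightly beyond this point, every estimator based on the square fails. Although finding a square root of a graph is NP-hard, we recover the network in polynomial time from the lower transition up to $\rho=P^{-1/2-\epsilon}$.

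## 1 Introduction

Dependence in a high-dimensional time series is commonly summarised by a graph. The conditional independence graph ($\mathcal{CIG}$) joins two components when they remain dependent given all the others (Dahlhaus, 2000), and can be estimated by penalised spectral methods (Jung et al., 2015). Generalised network autoregressive (GNAR) models instead start from a network $\mathcal N$, and regress each component on its own past and that of its neighbours (Knight et al., 2020). The two graphs differ, because nodes with a common neighbour in $\mathcal N$ are also conditionally dependent (Nason et al., 2023).

Shelley et al. (2025) pose the task of deciding which edges of the $\mathcal{CIG}$ belong to $\mathcal N$. They cluster the entries of estimated wavelet precision matrices, and assess the outcome by simulation on Erdős–Rényi and ring networks. Their procedure prompts a more basic question: *is the network already determined by the $\mathcal{CIG}$, without any edge weights?* When it is, recovering the network from the $\mathcal{CIG}$ requires no gap in strength between direct and induced dependencies.

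For nearest-neighbour models, this is a question about square roots of graphs. Deciding whether a graph has a square root is NP-complete (Motwani and Sudan, 1994). Uniqueness up to isomorphism is known among trees (Ross and Harary, 1960), among graphs of girth at least seven (Levenshtein et al., 2008; Farzad et al., 2012), and among graphs of girth at least six (Adamaszek and Adamaszek, 2011). These results constrain the competing root as well as the true one. They do not apply to random networks of growing degree, which contain triangles. Squares of random graphs have been studied for other purposes, such as colouring (Frieze et al., 2026), but we know of no earlier result on the uniqueness of their roots.

The closest probabilistic work concerns random intersection graphs, which are unions of independently drawn cliques. Nikoletseas et al. (2012) and Göbel et al. (2025) give conditions under which these cliques can be identified, with the edge density bounded away from one. A square is also a union of cliques, one for each neighbourhood. Here, however, the cliques are dependent, each must be assigned to its centre, and a competing root may use cliques of any size. Moreover, uniqueness turns out to persist while the density of the square tends to one.

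In this article we determine both thresholds for uniqueness and give a recovery algorithm. The proof has two parts. We first show that every competing root has fewer edges than the true network. A short likelihood comparison then shows that sparser competitors are rare.

Section 2 sets out the model, Section 3 describes the algorithm, and Section 4 states the main results. Section 5 discusses what remains open. Proofs are collected in Appendix A.

## 2 Background

All graphs are simple and undirected, on the labelled node set $\mathcal K=\{1,\dots,P\}$. We write $N(v)$ for the set of neighbours of $v$ in $\mathcal N$, and $N[v]=N(v)\cup\{v\}$.

### 2.1 GNAR Processes and Graph Squares

A GNAR(1,[1]) process on $\mathcal N$ is the stationary solution of
$$\mathbf X_t=\mathbf A\mathbf X_{t-1}+\boldsymbol\varepsilon_t,\qquad \mathbf A=\operatorname{diag}(\alpha_1,\dots,\alpha_P)+\beta\mathbf W .$$
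Here $\beta\ne0$, the weight $W_{uv}$ is positive on edges and zero elsewhere, and $\mathbf A$ has spectral radius below one. The noise is Gaussian and white, with independent components of variances $\nu_u>0$.

Two nodes are *close* if their distance in $\mathcal N$ is at most two, and *far* otherwise. The *square* $\mathcal N^2$ joins distinct close nodes. The following is a case of Theorem 2(a) of Nason et al. (2023).

**Proposition 1.** *The $\mathcal{CIG}$ of a GNAR(1,[1]) process on $\mathcal N$ is $\mathcal N^2$.*

### 2.2 Roots and Identifiability

**Definition 1.** A graph $\mathcal H$ is a *root* of $\mathcal G$ if $\mathcal H^2=\mathcal G$. The network $\mathcal N$ is *identifiable* if it is the only root of $\mathcal N^2$.

Every graph carries a stationary GNAR(1,[1]) process. Identifiability therefore means exactly that no such process on another network has the same $\mathcal{CIG}$. It concerns the information in the graph alone, since the full law of the process always determines $\mathbf A$.

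From now on, each pair of nodes is an edge of $\mathcal N$ independently with probability $\rho=\rho(P)$, where $1/P\le\rho<1/2$. We put
$$L=\log P,\qquad d=P\rho,\qquad \lambda=P\rho^2,\qquad q=e^{-\lambda}.$$
Approximately, $d$ is the mean degree, $\lambda$ is the mean number of common neighbours of two nodes, and $q$ is the proportion of pairs missing from the $\mathcal{CIG}$. An event holds *with high probability* (whp) if its probability tends to one as $P\to\infty$.

## 3 Proposed Network Recovery Procedure

Let $\mathcal G=\mathcal N^2$, and let $\Gamma(v)$ consist of $v$ and its neighbours in $\mathcal G$. The procedure has one stage for low degrees and another for high degrees.

### 3.1 Refuting Edges

Call an edge of $\mathcal G$ *refuted* if its ends can be labelled $u,v$ so that, for some third node $w$,
$$\Gamma(u)\cap\Gamma(v)\cap\Gamma(w)=\{u\}. \tag{1}$$
Intersections of such sets also underlie the algorithms for roots of large girth (Adamaszek and Adamaszek, 2010). Rule (1) is valid without any girth condition.

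**Proposition 2.** *No root of $\mathcal G$ contains a refuted edge.*

Propositions 1 and 2 are proved in Appendix A.1.

### 3.2 Recovering and Labelling Neighbourhoods

Each $N[x]$ is a clique of $\mathcal G$. We search for these cliques by intersecting the sets $\Gamma(w)$ over a few seed nodes, a standard device for intersection graphs (Behrisch and Taraz, 2006). We then match each clique to its centre using the degrees of its members, as in the canonical labelling of Czajka and Pandurangan (2008).

**Algorithm 1: Network recovery from the $\mathcal{CIG}$.**

*Input:* the graph $\mathcal G$ and a seed size $t$.

1. Delete all refuted edges. If the remaining graph is a root of $\mathcal G$, return it.
2. For each clique $T$ of $\mathcal G$ with $1\le|T|\le t$, compute $K(T)=\bigcap_{w\in T}\Gamma(w)$. Discard the sets that are not cliques.
3. Let $m$ be the largest remaining size. Let $\mathcal F$ be the family of distinct remaining sets of size at least $m-m^{3/4}$.
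4. Let $n(u)$ count the members of $\mathcal F$ containing $u$. Assign to a node $v$ the multiset $\{|S|:v\in S\in\mathcal F\}$, and to a set $S\in\mathcal F$ the multiset $\{n(u):u\in S\}$.
5. Match each $v$ to the set $S_v$ with the same multiset, and return the graph joining $v$ to $S_v\setminus\{v\}$. Report failure if this matching does not exist or is not unique.

The running time is $P^{t+O(1)}$.

## 4 Theoretical Properties

Define
$$\lambda^*=\frac12\log\frac{P}{2\log P}.$$

**Theorem 1 (Thresholds for identifiability).** *Fix $\epsilon>0$.*

*(a) If $\lambda\le1$ and $d-\frac12\log P-\log\log P\to c\in[-\infty,\infty]$, then*
$$\mathbb P(\mathcal N\text{ is identifiable})\to\exp(-e^{-2c}/8).$$

*(b) If $1\le\lambda\le\lambda^*-\epsilon$, then whp $\mathcal N$ is identifiable.*

*(c) If $\lambda\ge\lambda^*+\epsilon$, then whp $\mathcal N$ is not identifiable.*

**Interpretation.** At each transition, uniqueness is lost because one edge can be added without changing the square. At the lower transition, this edge joins two leaves with a common neighbour. At the upper transition, it joins two nodes each of which is already close to every neighbour of the other.

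Near $\lambda^*$, the $\mathcal{CIG}$ omits only a proportion of order $\sqrt{\log P/P}$ of all pairs. Thus an almost complete $\mathcal{CIG}$ can determine every edge of a network whose density tends to zero.

Non-uniqueness does not by itself prevent recovery, since one root may be much more probable than the others. The next result shows that this can move the upper threshold by at most $\log(4/3)$.

**Theorem 2 (Impossibility of recovery).** *Fix $\epsilon>0$. If $\lambda\ge\lambda^*+\log(4/3)+\epsilon$, then*
$$\sup_\phi\ \mathbb P\{\phi(\mathcal N^2)=\mathcal N\}\to0,$$
*where the supremum is over all maps from graphs to graphs.*

**Theorem 3 (Efficient recovery).** *Suppose that $d-\frac12\log P-\log\log P\to\infty$.*

*(a) If $\rho\le P^{-1/2-\epsilon}$ for a fixed $\epsilon>0$, then Algorithm 1 with a suitable constant $t=t(\epsilon)$ returns $\mathcal N$ whp, in polynomial time.*

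*(b) If $\lambda$ is bounded, then Algorithm 1 with a suitable $t=O(\log P)$ returns $\mathcal N$ whp.*

Theorems 1 and 2 are proved in Appendix A.5, and Theorem 3 in Appendix A.6.

**Practical interpretation.** In the range of Theorem 3, any estimator that recovers the $\mathcal{CIG}$ exactly whp yields one that recovers $\mathcal N$ exactly whp. The conversion needs no further data, and no knowledge of the coefficients, weights or noise variances.

## 5 Conclusions and Further Work

We have found the range of densities over which the conditional independence graph of a GNAR(1,[1]) process determines its random network. Equivalently, this is the range over which an Erdős–Rényi graph is the unique root of its square.

Several questions remain. We have not decided whether the sparsest root is correct for $\lambda$ between $\lambda^*$ and $\lambda^*+\log(4/3)$. Our polynomial-time guarantee stops short of $\rho=P^{-1/2}$, and there may be a computational barrier below $\lambda^*$. Interactions up to stage $r$ lead to the $2r$-th power of the network, which our proof does not cover. Finally, Algorithm 1 assumes an exact $\mathcal{CIG}$, and a version tolerating errors would be valuable for short series.

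## Appendix A: Proofs

Throughout, $P$ is sufficiently large. By passing to subsequences, we may treat different ranges of $\rho$ separately. We use the inequality of Harris (1960): for independent binary variables, two increasing events are nonnegatively correlated, and an increasing and a decreasing event are nonpositively correlated.

### A.1 Proofs of Propositions 1 and 2, and a Reduction

*Proof of Proposition 1.* Edges of the $\mathcal{CIG}$ correspond to off-diagonal entries of the inverse spectral density that are not identically zero (Dahlhaus, 2000). For $u\ne v$, this entry is proportional to
$$\sum_w \frac{A_{wu}A_{wv}}{\nu_w}-e^{-i\omega}\frac{A_{uv}}{\nu_u}-e^{i\omega}\frac{A_{vu}}{\nu_v}.$$
For an edge of $\mathcal N$, the expression is not constant in $\omega$. For a non-edge it equals $\beta^2\sum_wW_{wu}W_{wv}/\nu_w$, which is nonzero exactly when $u$ and $v$ have a common neighbour. ∎

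*Proof of Proposition 2.* Suppose that (1) holds and $uv$ is an edge of a root $\mathcal H$. There is a path of length one or two from $u$ to $w$ in $\mathcal H$. The node following $u$ on this path is within distance two of each of $u,v,w$, contradicting (1). ∎

Call a graph *dominant* if every other root of its square has strictly fewer edges. The next lemma reduces identifiability to dominance. Chen (2026) makes a related passage from restricted to unrestricted uniqueness in a different reconstruction problem.

**Lemma 1.** $\mathbb P(\mathcal N\text{ is dominant but not identifiable})\le\rho/(1-\rho)$.

*Proof.* Map each dominant, non-identifiable graph to another root of its square. Distinct dominant graphs have distinct squares, so this map is injective. Each graph has more edges than its image, and hence at most $\rho/(1-\rho)$ times its probability. Summing over the graphs proves the bound. ∎

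### A.2 Networks of Low Degree

A *cherry* is a pair of leaves with a common neighbour. Joining the two leaves does not change the square.

**Lemma 2.** *If $0.4L\le d\le P^{1/15}$, then whp every pair at distance two is either refuted or a cherry.*

*Proof.* Call a node *light* if its degree is at most five. Whp, no connected subgraph on at most 13 nodes has any of the following:

- more edges than nodes;
- three light nodes;
- both a cycle and a light node.

Indeed, the respective first moment bounds are $O(d^{14}/P)$, $O(Pd^{27}e^{-3d})$ and $O(d^{18}e^{-d})$.

Let $\mathcal B(u)$ be the subgraph induced by the nodes within distance three of $u$. By these properties, it has at most one edge outside a breadth-first tree, and none if $u$ is light. Call $u$ *branching* if at least two components of $\mathcal B(u)-u$ contain a node at distance two from $u$.

A node $u$ that is not light is branching. At least four of the subtrees at its neighbours are untouched by the extra edge, and at most two of these consist of a single leaf.

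Now let $u,v$ be at distance two. If $u$ is branching, choose $w$ at distance two from $u$, in a different component from $v$. Suppose that $z\ne u$ is close to $u,v,w$. Shortest paths from $z$ to $v$ and to $w$ lie in $\mathcal B(u)$. They avoid $u$, because neither $v$ nor $w$ is adjacent to $u$. This contradicts the choice of $w$, so (1) holds. The same argument applies if $v$ is branching.

If neither node is branching, both are light and $\mathcal B(u)$ is a tree. Any neighbour of $u$ other than the one shared with $v$ would then be a leaf, giving a third light node. Hence $u$ is a leaf, and likewise $v$. ∎

### A.3 Preliminary Results for Networks of High Degree

Here and in Appendix A.4, assume that $d\ge P^{1/15}$ and $\lambda\le L^2$. In particular, $\rho\le L/\sqrt P$. Let $\mathcal R$ be the event that the following hold.

- **(R1)** Every degree is within $d^{2/3}$ of $d$.
- **(R2)** Any two nodes have at most $L^3$ common neighbours.
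- **(R3)** Every set of $s$ nodes spans at most $s(L^2+4\rho s)$ edges.
- **(R4)** Every set of $s$ nodes has at least $\rho s(P-s)/2$ edges to its complement.

Chernoff and union bounds show that $\mathbb P(\mathcal R^c)$ is smaller than any fixed power of $P$. For (R3), a given set fails with probability at most $e^{-sL^2}$. For (R4), the bound is $e^{-sd/16}$ when $s\le P/2$.

By (R3), every set of at most $d$ nodes induces average degree at most $L^3$. We shall also use
$$(1-\rho)^{d+O(d^{2/3})}=q\{1+O(L^2d^{-1/3})\}. \tag{2}$$

The main estimate bounds the chance that a random set meets almost all of a family of slightly overlapping sets. Its proof adapts the conditioning argument of Boppana and Spencer (1989). We take $0^0=1$.

**Lemma 3.** *Let $Z$ contain each element of a finite set independently with probability $\rho$. Let $A_1,\dots,A_m$ be subsets such that every element lies in at most $\mu$ of them, and any two share at most $b\le1/(2\rho)$ elements. Let $M$ count the sets disjoint from $Z$. Suppose that $0<\tau\le1$, $0<\sigma\le1/2$, and $\sigma\le\tau(1-\rho)^{|A_i|}$ for all $i$. Then*
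$$\mathbb E(1-\tau)^M\le e^{-m\sigma(1-\xi)},\qquad \xi=2\rho\, b\, m\sigma\, e^{2\sigma\mu}.$$

*Proof.* Independently mark each index $i$ with probability $\sigma(1-\rho)^{-|A_i|}\le\tau$. Let $F_i$ be the event that $i$ is marked and $Z\cap A_i=\emptyset$. Then $\mathbb P(F_i)=\sigma$, and conditioning on $Z$ gives
$$\mathbb E(1-\tau)^M\le\mathbb P\Big(\bigcap_iF_i^c\Big).$$
Fix $i$ and put $W=\bigcap_{j<i}F_j^c$. It suffices to show that $\mathbb P(F_i\mid W)\ge\sigma(1-\xi)$.

For $j<i$, define $F'_j$ as $F_j$ with $A_j\setminus A_i$ in place of $A_j$. Put $W'=\bigcap_{j<i}(F'_j)^c\subseteq W$. Then
$$\mathbb P(F_i\cap W)=\sigma\,\mathbb P(W'),\qquad \mathbb P(F_j')\le\sigma(1-\rho)^{-b}\le2\sigma .$$
On $W\setminus W'$, there are $j<i$ and $x\in A_i\cap A_j$ such that $x\in Z$ and $F_j'$ holds.

Let $W_x\supseteq W$ be the intersection of those $F_l^c$ with $l<i$ and $x\notin A_l$. Neither $W_x$ nor $F_j'$ depends on whether $x\in Z$. The events $F_l^c$ are increasing in $Z$ and in the set of unmarked indices, while $F'_j$ is decreasing. Harris's inequality therefore gives
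$$\mathbb P(W\cap F_j'\cap\{x\in Z\})\le2\rho\sigma\,\mathbb P(W_x),\qquad \mathbb P(W)\ge(1-\sigma)^\mu\,\mathbb P(W_x).$$
There are at most $mb$ pairs $(j,x)$, and $1-\sigma\ge e^{-2\sigma}$. Thus $\mathbb P(W\setminus W')\le\xi\,\mathbb P(W)$, as required. ∎

In every application, $b\le L^3$, $m\sigma=O(L)$ and $\sigma\mu\le L/8$. Hence $\xi=O(P^{-1/5})$ uniformly.

For distinct nodes $u,v$, let the *conflict set* $C(u,v)$ consist of the neighbours of $v$ that are far from $u$ once the edge $uv$, if present, is deleted.

**Lemma 4.** *Fix $t$. Let $D$ be a set of $t$ ordered pairs of distinct nodes, and let $U$ be the set of nodes involved. Suppose that $0<\tau\le1$ and $\tau dq\le3L$. Conditionally on any graph induced on $U$, and uniformly in $D$,*
$$\mathbb E(1-\tau)^{\sum_{(u,v)\in D}|C(u,v)|}\le(1+o(1))\,e^{-t\tau dq}.$$

*Proof.* Reveal all pairs meeting $U$. The sets $N(u)\setminus U$, for $u\in U$, have sizes $d+O(d^{2/3})$ and pairwise intersections at most $L^3$, except with probability $o(P^{-3t})$. This exception is negligible.

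For $(u,v)\in D$ and each $w\notin U$ whose only neighbour in $U$ is $v$, define the set of unrevealed pairs
$$A_{u,w}=\{wz:z\in N(u)\setminus U\}.$$
Then $w\in C(u,v)$ exactly when $A_{u,w}$ contains no edge. There are $m=td+O(d^{2/3})$ such sets. Any two share at most $L^3$ pairs, and each pair lies in at most $4t$ sets.

Apply Lemma 3 with $\sigma=\tau\min(1-\rho)^{|A_{u,w}|}$. By (2), $m\sigma(1-\xi)=t\tau dq+o(1)$. ∎

### A.4 Dominance for Networks of High Degree

**Proposition 3.** *Fix $0<\gamma<1$. If $d\ge P^{1/15}$ and $dq\ge(1+\gamma)L$, then whp $\mathcal N$ is dominant.*

We assume these hypotheses throughout the subsection. They imply $\lambda\le L$, so Appendix A.3 applies. Set $\sigma=(1+\gamma/2)L/d$ if $\lambda\ge1$, and $\sigma=3L/d$ otherwise. Define the constants
$$\tau=\frac{1+3\gamma/4}{1+\gamma},\qquad \eta=\frac\gamma{20},\qquad \delta=\frac{\eta}{-\log(1-\tau)},\qquad t_0=\lceil 8/\gamma\rceil .$$
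Then $(1-\tau)^{-\delta L}=P^\eta$, and
$$\sigma\le\tau(1-\rho)^{d+d^{2/3}},\qquad (1+\gamma/2)\max\{L,\,2\log(1/\rho)\}\le\sigma d\le3L. \tag{3}$$

In the next two proofs we reveal the network in steps and apply Lemma 3 at each step. Its hypotheses depend only on pairs already revealed, and we abandon the process if they fail. The conditional bounds then multiply on the event that the process is never abandoned.

The first lemma shows that false edges conflict with many true ones.

**Lemma 5.** *Whp the following hold.*

*(i) $|C(u,v)|+|C(v,u)|\ge2\delta L$ for all $u\ne v$.*

*(ii) For each $u$, fewer than $t_0$ nodes $v$ have $|C(u,v)|<\delta L$.*

*(iii) For every $v$ and every $Y\subseteq\mathcal K\setminus N[v]$ with $|Y|\ge t_0$,*
$$\Big|\bigcup_{y\in Y}C(y,v)\Big|\ge\min\{\delta L|Y|,\ \eta d\}.$$

*Proof.* Apply Lemma 4 with parameter $\sigma/q\le\tau$, followed by Markov's inequality. For fixed $t$, the probability that $t$ specified conflict sets have total size at most $t\delta L$ is at most
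$$(1+o(1))P^{t\eta}e^{-t\sigma d}\le P^{-t(1+\gamma/4)} .$$
Union bounds with $t=2$ and $t=t_0$ give (i) and (ii).

For (iii), it suffices to consider $t_0\le t=|Y|\le\lceil\eta d/(\delta L)\rceil$. On $\mathcal R$, repeatedly removing a node of minimum degree orders $Y$ as $y_1,\dots,y_t$ so that each node has at most $L^3$ earlier neighbours. Fix $v$ and a list $y_1,\dots,y_t$. Let $F$ be the event that $\mathcal R$ holds and this list is such an ordering of a counterexample to (iii).

Reveal all pairs meeting $v$, and then all pairs meeting $N(v)$. At step $i$, reveal the remaining pairs meeting $y_i$. Before this step, put $U_i=N[v]\cup\{y_1,\dots,y_{i-1}\}$. Let $T_i$ consist of the nodes of $N(v)$ that lie in no earlier $C(y_j,v)$ and are not yet close to $y_i$ through revealed edges.

On $F$, the node $y_i$ has at most $2L^3$ neighbours in $U_i$, none of which is $v$. By (R2), at most $3L^6$ nodes of $N(v)$ are already close to $y_i$. Hence $(1-2\eta)d\le|T_i|\le2d$ on $F$, and we also abandon the process if this fails.

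A node $w\in T_i$ is far from $y_i$ exactly when the new neighbours of $y_i$ miss $N(w)\setminus U_i$. On $F$, these sets satisfy Lemma 3 with $b=\mu=L^3$. Let $M_i$ be the number missed. The $M_i$ count disjoint subsets of the union in (iii), so $\sum_iM_i\le t\delta L$ on $F$. Therefore
$$\mathbb P(F)\le P^{t\eta}\exp\{-t\sigma d(1-2\eta)(1-o(1))\}\le P^{-t(1+\gamma/4)} .$$
Summing over the $P^{t+1}$ choices and over $t\ge t_0$ gives $O(1/P)$. ∎

Suppose that $S$ is a clique of $\mathcal N^2$ and $y\in S\setminus N[v]$. Then $C(y,v)\subseteq N(v)\setminus S$. Part (iii) thus gives
$$|S\setminus N[v]|\le t_0+\frac{|N(v)\setminus S|}{\delta L}\qquad\text{whenever }|N(v)\setminus S|<\eta d. \tag{4}$$

Next we show that every large clique is nearly a neighbourhood. Put $d^+=d+2d^{2/3}$.

**Lemma 6.** *Whp, for every clique $S$ of $\mathcal N^2$ there is a node $x$ with*
$$|S\,\triangle\, N(x)|\le(12/\eta)(d^+-|S|).$$
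*In particular, $|S|\le d^+$.*

*Proof.* We work on $\mathcal R$. If $|S|<(1-\eta/4)d$, any $x$ will do. For larger cliques, it suffices to find $x$ with $r=|N(x)\setminus S|<\eta d$. Indeed, (4) then gives
$$|S|\le d+d^{2/3}+t_0+1-r/2,\qquad |S\triangle N(x)|\le 3r/2+t_0+1\le3(d^+-|S|).$$

Suppose that some larger clique has no such $x$. Shrink it to size $\lceil(1-\eta/4)d\rceil$, and delete the $o(d)$ nodes with more than $L^4$ neighbours in it. Shrinking again, we obtain a clique $S$ of $\mathcal N^2$ with the following properties:

- $|S|=k:=\lceil(1-\eta/2)d\rceil$;
- the subgraph of $\mathcal N$ induced on $S$ has maximum degree at most $L^4$;
- $|S\cap N(x)|\le k-\eta d/3$ for every $x$.

Let $X$ be the set of nodes with more than $d/24$ neighbours in $S$. It is disjoint from $S$, and $|X|\le24$ by (R2). Let $y$ count the nodes of $S$ with no neighbour in $X$, and put $z=\max\{y,\eta d/3\}$.

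We take a union bound over these configurations. Fix $X$, for which there are at most $P^{25}$ choices, and reveal all pairs meeting it. For a given $y$, the number of choices of $S$ is at most
$$2^{48d}\binom Py\le2^{48d}(eP/z)^z=\exp\{z\log(1/\rho)+O(d)\}. \tag{5}$$

Fix $S$ and reveal the pairs inside it. Call a pair in $S$ *open* if it is a non-edge with no common neighbour in $S\cup X$. Each of the $y$ nodes with no neighbour in $X$ lies in at least $k-2L^8$ open pairs. All but $O(L^3)$ nodes of $S$ have at most one neighbour in $X$, and each of these lies in at least $\eta d/3-2L^8$ open pairs. There are consequently at least $(1-o(1))kz/2$ open pairs.

Every open pair needs a common neighbour in $\Omega=\mathcal K\setminus(S\cup X)$. Reveal $N(u)\cap\Omega$ for the nodes $u\in S$ in a fixed order. Each must meet $N(w)\cap\Omega$ for every earlier $w$ such that $uw$ is open. For the configurations under consideration, Lemma 3 applies with $b=L^3$, $\mu=d/24$, and $\tau$ replaced by $1$. By (3), their probability is at most
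$$\exp\{-(1-o(1))\sigma kz/2\}\le\exp\{-(1+\gamma/4)\,z\log(1/\rho)\}.$$
Multiply by (5), and sum over $X$ and $y$. The result tends to zero, because $z\ge\eta d/3$ and $\log(1/\rho)\to\infty$. ∎

The last lemma will force the neighbourhoods to be attached to their true centres.

**Lemma 7.** *Whp, for every map $\pi:\mathcal K\to\mathcal K$, fewer than $4P/L^4$ nodes $x$ can be written as $x=\pi(v)$ with $v\ne x$ and*
$$|N(x)\,\triangle\,\pi^{-1}(N(v))|\le d/10 .$$

*Proof.* Suppose otherwise, and choose one $v$ for each $x$. Each resulting pair meets at most two others. We can therefore select $s=\lceil P/L^4\rceil$ disjoint pairs $(v_i,x_i)$, with union $U$.

Fix $\pi$ and the set of $v_i$, in at most $(2P)^P$ ways, and reveal all pairs meeting the $v_i$. This determines $Z_i=\pi^{-1}(N(v_i))$. On $\mathcal R$, a counterexample has $|Z_i|\le2d$ and $|N(x_i)\cap Z_i|\ge0.8d$. Moreover, $U$ spans $o(sd)$ edges by (R3).

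Thus at least $sd/2$ of the at most $2sd$ unrevealed pairs $x_iz$, with $z\in Z_i\setminus U$, are edges. This has probability at most $2^{2sd}\rho^{sd/2}\le e^{-sd}$. The union bound tends to zero since $sd/(PL)\to\infty$. ∎

*Proof of Proposition 3.* Assume $\mathcal R$ and the conclusions of Lemmas 5–7. Let $\mathcal H$ be a root of $\mathcal N^2$ with at least as many edges as $\mathcal N$. We show that $\mathcal H=\mathcal N$.

The neighbourhood $H(v)$ of $v$ in $\mathcal H$ is a clique of $\mathcal N^2$. Let $\pi(v)$ be the node supplied for it by Lemma 6. Since $\sum_v|H(v)|\ge P(d-d^{2/3})$,
$$\Delta:=\sum_v|H(v)\,\triangle\,N(\pi(v))|=O(Pd^{2/3}).$$

*Step 1: the image of $\pi$ is large.* By (R1) and (R2), $\mathcal N^2$ has at least $Pd^2/(3L^3)$ edges. Each is an edge of $\mathcal H$ or lies within some $H(v)$. Apart from at most $Pd^++d^+\Delta=O(Pd^{5/3})$ of them, each therefore lies within some $N(\pi(v))$. A neighbourhood contains at most $d^2$ pairs, so $|\pi(\mathcal K)|\ge P/(4L^3)$.

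*Step 2: $\pi$ fixes almost every node.* The symmetry of $\mathcal H$ and $\mathcal N$ gives $\sum_v|H(v)\triangle\pi^{-1}(N(v))|=\Delta$. Hence
$$\sum_v|N(\pi(v))\,\triangle\,\pi^{-1}(N(v))|\le2\Delta. \tag{6}$$
Only $O(Pd^{-1/3})$ summands exceed $d/10$. By Step 1 and Lemma 7, the set $\Phi$ of fixed points of $\pi$ has size at least $P/(5L^3)$.

Consider the edges $uv$ of $\mathcal N$ with $v\in\Phi$ and $u\notin\Phi$. By (6), all but $2\Delta$ of them satisfy $v\in N(u)\cap N(\pi(u))$. By (R2), there are at most $2\Delta+PL^3$ such edges in total. Now (R4) gives $P-|\Phi|=O(PL^3d^{-1/3})=o(P)$.

Put
$$r(v)=|N(v)\setminus H(v)|,\qquad a(v)=|H(v)\setminus N(v)|,\qquad B=\{v:r(v)\ge\eta d\}.$$
Then $|B|\le P-|\Phi|+\Delta/(\eta d)=o(P)$.

*Step 3: added edges cannot compensate for removed edges.* Let $e^+$ count the edges of $\mathcal H$ absent from $\mathcal N$, and let $e^-$ count the edges of $\mathcal N$ absent from $\mathcal H$. An added edge $uv$ satisfies $|C(u,v)|\le r(v)$. We divide the added edges into three classes.

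First, consider those with both ends in $B$. For $v\in B$, Lemma 6 gives $a(v)\le r(v)+3d^{2/3}=(1+o(1))r(v)$. By (R3), $B$ spans $o(d|B|)$ edges of $\mathcal N$, so $\sum_{v\in B}r(v)\le(1+o(1))e^-$. This class therefore has at most
$$\tfrac12\sum_{v\in B}a(v)\le(\tfrac12+o(1))e^-$$
members.

Second, consider those with an end $v\notin B$ satisfying $r(v)\ge\delta L$. For such $v$, (4) with $S=H(v)$ gives $a(v)\le(t_0+1)r(v)/(\delta L)$. This class has $O(e^-/L)$ members.

For every remaining added edge, each end outside $B$ has $r<\delta L$. By Lemma 5(i), exactly one end $u$ lies in $B$, and the other end $v$ satisfies $|C(u,v)|<\delta L$. By Lemma 5(ii), there are at most $t_0|B|=O(e^-/d)$ such edges.

Altogether, $e^+\le(\frac12+o(1))e^-$, uniformly in $\mathcal H$. Since $e^+\ge e^-$, both are zero. ∎

### A.5 Proofs of Theorems 1 and 2

*Proof of Theorem 1(a).* If $d\ge P^{1/15}$, then $dq\ge d/e$, and Proposition 3 and Lemma 1 apply. Suppose instead that $1\le d\le P^{1/15}$, and let $Q$ count the cherries. Then
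$$\mathbb EQ=(1+o(1))\,Pd^2e^{-2d}/2\to e^{-2c}/8 .$$

Any collection of cherries forms disjoint stars. In a factorial moment of $Q$, the disjoint cherries contribute asymptotically the corresponding power of $\mathbb EQ$. A star with $j\ge3$ leaves contributes a factor $O(Pd^je^{-jd})$.

For finite $c$, this last factor tends to zero, so $Q$ is asymptotically Poisson. For $c=\infty$, Markov's inequality gives $Q=0$ whp. For $c=-\infty$, the same count gives $\mathbb EQ^2\le(1+o(1))(\mathbb EQ)^2+O(\mathbb EQ)$, so $Q>0$ whp. In all cases, $\mathbb P(Q=0)\to\exp(-e^{-2c}/8)$.

A cherry prevents identifiability, which settles the case $c=-\infty$. If $c>-\infty$, then Lemma 2 applies. When its conclusion holds and $Q=0$, Proposition 2 shows that every root is a subgraph of $\mathcal N$. The network is then dominant, and Lemma 1 completes the proof. ∎

For $\lambda\ge1$, the quantity $dq=\sqrt{P\lambda}\,e^{-\lambda}$ decreases with $\lambda$. For fixed $x$,
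$$\lambda=\lambda^*+x\quad\Longrightarrow\quad dq=(e^{-x}+o(1))L. \tag{7}$$

*Proof of Theorem 1(b).* By (7), Proposition 3 applies for some $\gamma>0$. Now use Lemma 1. ∎

*Proofs of Theorem 1(c) and Theorem 2.* Call a pair *invisible* if changing its status in $\mathcal N$ leaves the square unchanged. The pair $uv$ is invisible exactly when it has a common neighbour and $C(u,v)=C(v,u)=\emptyset$. Let $Q_0$ and $Q_1$ count the invisible non-edges and invisible edges.

If $\lambda>L^2$, whp every pair has at least two common neighbours. Every pair is then invisible, so $Q_0,Q_1>0$ whp.

Otherwise, Appendix A.3 applies, with $dq\le L$ and $\lambda\to\infty$. Condition on the status of $uv$ and reveal the other pairs meeting $u$ or $v$. Whp these nodes have a common neighbour and degrees $d+O(d^{2/3})$. Invisibility then requires at most $2d+O(d^{2/3})$ increasing events, one for each neighbour that is not shared. By (2), each has probability $1-q\{1+O(L^2d^{-1/3})\}$. Harris's inequality shows that $uv$ is invisible with probability at least $(1-o(1))e^{-2dq}$, whatever its status.

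Put $p_0=(1-\rho)e^{-2dq}$ and $p_1=\rho e^{-2dq}$. Then $\mathbb EQ_i\ge(1-o(1))\binom P2p_i$. By Lemma 4 with $t=4$ and $\tau=1$, any two distinct pairs are both counted by $Q_i$ with probability at most $(1+o(1))p_i^2$. Consequently,
$$\mathbb EQ_i^2\le\mathbb EQ_i+(1+o(1))(\mathbb EQ_i)^2,$$
and $Q_i>0$ whp whenever $P^2p_i\to\infty$.

Under the hypothesis of Theorem 1(c), (7) gives $dq\le(1-\gamma)L$ for some $\gamma>0$. Thus $Q_0>0$ whp, which proves that part.

Under the hypothesis of Theorem 2, $dq\le(3/4-\gamma)L$ for some $\gamma>0$. Since $\rho\ge P^{-1/2}$, we obtain $Q_1>0$ whp. As $\rho<1/2$, the probability of exact recovery is maximised by returning a root with the fewest edges. This rule is wrong whenever $Q_1>0$. ∎

### A.6 Proof of Theorem 3

If $d\le P^{1/15}$, whp there is no cherry. By Lemma 2 and Proposition 2, Step 1 of Algorithm 1 returns $\mathcal N$.

Suppose that $d\ge P^{1/15}$ and $\lambda$ is bounded. By Theorem 1, whp any graph returned in Step 1 is correct. It remains to analyse the other steps.

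For non-adjacent $u\ne x$, reveal the pairs meeting $u$ or $x$. The nodes of $N(x)\setminus N(u)$ are then independently far from $u$, each with probability $(1-\rho)^{|N(u)|}$. By (2), Hoeffding's inequality and a union bound, whp all such pairs satisfy
$$|C(u,x)|\ge(1-\theta)|N(x)|,\qquad \theta=1-q+d^{-1/4}. \tag{8}$$

Choose $t$ with $P\theta^t<1$. In part (a), $\theta\le P^{-2\epsilon}+P^{-1/60}$, so a constant suffices. In part (b), $\theta$ is bounded away from one, so $t=O(L)$ suffices.

For each $x$, a sample of $t$ independent uniform members of $N(x)$ meets every $C(u,x)$, $u\notin N[x]$, with positive probability. Hence some seed set $T\subseteq N(x)$ has $K(T)=N[x]$. By (R1) and Lemma 6, $m=d+O(d^{2/3})$ in Step 3, and every $N[x]$ belongs to $\mathcal F$.

Conversely, let $S=K(T)\in\mathcal F$. This clique is maximal, because it contains $T$ and every node close to all of $T$. Lemma 6 gives a node $x$ with $|S\triangle N(x)|=O(d^{3/4})$. If $S$ contained a node outside $N[x]$, then by (8) it would omit a fixed positive proportion of $N(x)$. Thus $S\subseteq N[x]$, and maximality gives equality.

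It follows that $\mathcal F=\{N[x]:x\in\mathcal K\}$, and these sets are distinct by (R1) and (R2). The multisets assigned in Step 4 to $v$ and to $N[v]$ both equal $\{|N(u)|+1:u\in N[v]\}$. The size of this multiset gives the degree of $v$, so it also determines the multiset of degrees of the neighbours of $v$.

Czajka and Pandurangan (2008) prove, for a range containing $P^{-14/15}\le\rho\le1/2$, that whp no two nodes have the same multiset of neighbour degrees. The matching in Step 5 is therefore unique, and the algorithm returns $\mathcal N$. ∎
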